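\documentclass[twocolumn,pre,aps,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\Gb}{G_{\mathrm{b}}}
\newcommand{\Ge}{G_{\mathrm{e}}}
\newcommand{\bfc}[1]{\mathsf{b}(#1)}

\begin{document}

\title{A short proof that swaps of bounded size cannot connect\\
all bipartite graph ensembles with fixed degrees and butterfly count}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Markov chain that samples graphs by swapping edges must be able to reach
every graph of its ensemble. Preti, De Francisci Morales, and Riondato proved
that, for bipartite graphs with given degree sequences and a given number of
butterflies (copies of $K_{2,2}$), no universal bound on the size of the swaps
guarantees this, if each step has to stay in the ensemble. We give a short,
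self-contained proof of their theorem. For $n \ge 2$, take the disjoint union
of the bi-clique $K_{2,n}$ and the star $K_{1,n+1}$, with three nodes on the
left. In any graph with the same degrees and butterfly count, the $n$ right
nodes of degree two must all have the same neighbors, so they can only be
rewired together. The ensemble contains a graph that is not isomorphic to this
one, yet every step out of this one that stays in the ensemble replaces at
least $2n$ of its $3n+1$ edges.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

To decide whether a feature of an observed network is significant, one compares
the network with random graphs drawn from a null model. In a micro-canonical
model, these graphs come from the set $\mathcal{G}$ of all graphs that match
the observed one exactly in some chosen statistics. The standard choice is the
degree sequence, which gives the configuration model~\cite{fosdick}. Fixing
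further statistics makes the model more faithful, but can make it harder to
sample.

This note concerns simple bipartite graphs $G=(L,R,E)$, with labeled
\emph{left} nodes $L$, labeled \emph{right} nodes $R$, and edges
$E \subseteq L \times R$. We write $\Gamma_G(v)$ for the set of neighbors of a
node $v$. The \emph{left} and \emph{right degree sequences} list the degrees
$|\Gamma_G(v)|$ for $v \in L$ and for $v \in R$. Besides these sequences, we
fix the number of butterflies.

\begin{definition}[Butterfly]
A \emph{butterfly} of $G$ is a set of two left nodes and two right nodes such
that all four edges between them are in $E$.
\end{definition}

Choosing a butterfly amounts to choosing two right nodes and then two of their
common neighbors, which gives the following formula.

\begin{fact}\label{fact:count}
The number of butterflies of $G$ is
\[
  \bfc{G} = \sum_{\{a,a'\}}
  \binom{|\Gamma_G(a) \cap \Gamma_G(a')|}{2},
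\]
where the sum runs over unordered pairs of distinct right nodes.
\end{fact}

Markov Chain Monte Carlo (MCMC) samplers walk through $\mathcal{G}$ by
exchanging the endpoints of some edges at each step. We use the moves of Preti,
De Francisci Morales, and Riondato~\cite{preti}, a bipartite form of the
multiple edge switches of Tabourier, Roth, and Cointet~\cite{tabourier}.

\begin{definition}[$q$-BSO]
A \emph{bipartite swap operation of size $q \ge 1$}, or $q$-BSO, on $G$ is
given by distinct edges $(u_1,a_1),\dotsc,(u_q,a_q) \in E$ and a derangement
$\sigma$ of $\{1,\dotsc,q\}$ such that the pairs $(u_j,a_{\sigma(j)})$ are
distinct and not in $E$. It deletes the $q$ given edges and inserts these $q$
pairs.
\end{definition}

A BSO preserves every degree, but it may change the number of butterflies.

\section{Connectivity of the state space}\label{sec:conn}

Let the state space $\mathcal{G}$ consist of all graphs on $L$ and $R$ with
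given degree sequences and a given number of butterflies. Call a sequence of
BSOs \emph{valid} if every graph it passes through is in $\mathcal{G}$. The
space is \emph{strongly connected} by BSOs of size at most $q$ if any state can
be turned into any other by a valid sequence of such operations. A sampler
using these moves needs this property. Is there one constant $q^*$ that
provides it for every such $\mathcal{G}$?

When only the degrees are fixed, swaps of two edges suffice, by Ryser's
theorem~\cite[Ch.~6]{ryser}. Small examples show that extra constraints can
require larger swaps. Nishimura~\cite{nishimura} gives unipartite spaces with
fixed degrees and triangle counts that two-edge swaps do not connect. Tabourier
et al.~\cite{tabourier} consider bipartite graphs with degrees
$\langle 3,2,2,1\rangle$ and $\langle 2,2,2,1,1\rangle$ and a fixed degree
distribution of a one-mode projection. They report a space of seven graphs that
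needs swaps of four edges. For butterflies, Preti et al.~\cite[Thm.~1]{preti}
proved that no $q^*$ exists. Theirs is the only earlier proof we know of.

The reason can be seen in the two graphs of Fig.~\ref{fig:example}, which have
the same degrees and one butterfly each. Only the first two columns have two
ones, so a matrix with these margins has a butterfly only if those columns are
equal. Neither column can therefore change unless the other changes in the same
step. This example is close to that of Ref.~\cite{tabourier}, although the
constraint differs: the degrees are nearly the same, and it too has seven
states and needs swaps of four edges. Using $n$ equal columns in place of two
gives the general result (proof in Appendix~\ref{app:proofs}).

\begin{figure}[t]
\[
\left(\begin{array}{cc|ccc}
1&1&0&0&0\\
1&1&0&0&0\\
0&0&1&1&1
\end{array}\right)
\qquad
\left(\begin{array}{cc|ccc}
1&1&0&0&0\\
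0&0&0&1&1\\
1&1&1&0&0
\end{array}\right)
\]
\caption{Bi-adjacency matrices of $\Gb$ (left) and $\Ge$ (right) for $n=2$.
The rows are $x_1,x_2,x_3$ and the columns are $y_1,y_2,w_0,w_1,w_2$.}
\label{fig:example}
\end{figure}

\begin{theorem}\label{thm:main}
Let $n \ge 2$ be an integer. There are non-isomorphic bipartite graphs $\Gb$
and $\Ge$, each with three left nodes and $3n+1$ edges, that agree in both
degree sequences and in the number of butterflies, and have the following
property. Every valid sequence of BSOs that leads from $\Gb$ to $\Ge$, or to
any graph isomorphic to $\Ge$, begins with an operation of size at least $2n$.
\end{theorem}

Theorem~1 of Ref.~\cite{preti} asks, for each integer $\bar q>1$, for such a
pair of graphs, of any size, for which \emph{some} operation of the sequence
must have size at least $\bar q$. It follows by taking $n=\bar q$. Validity is
not an added assumption. It is part of the definition of connectivity in
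Ref.~\cite{preti} and is used in the proof there, and without it Ryser's
theorem would join the two graphs by $2$-BSOs.

We now define the graphs. Let $L=\{x_1,x_2,x_3\}$ and $R=Y\cup W$, where
$Y=\{y_1,\dotsc,y_n\}$ and $W=\{w_0,w_1,\dotsc,w_n\}$. The left nodes have the
following neighborhoods:
\[
\begin{array}{c|ccc}
     & \quad x_1 \quad & \quad x_2 \quad & \quad x_3 \quad \\ \hline
 \Gb & Y & Y & W \\
 \Ge & Y & \ W\setminus\{w_0\}\ & \ Y\cup\{w_0\}
\end{array}
\]
Three properties can be read off this table.
\begin{enumerate}
\item In both graphs the left degrees are $\langle n,n,n+1\rangle$, the nodes
  of $Y$ have degree $2$, and the nodes of $W$ have degree $1$.
\item Both graphs have $\binom{n}{2}$ butterflies, one for each pair of nodes
  of $Y$.
\item The graphs are not isomorphic: the two components of $\Gb$ have $n+2$
  nodes each, while those of $\Ge$ have $n+3$ and $n+1$ nodes.
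\end{enumerate}
It remains to show that every other graph with properties 1 and 2 is far from
$\Gb$, which takes one application of Fact~\ref{fact:count}.

\section{Discussion}\label{sec:discussion}

Our construction shares its ingredients with that of Preti et
al.~\cite{preti}: right degrees at most two, bi-cliques with two left nodes,
and the observation that a tight bound on butterflies forces nodes to share
their neighbors. Their proof trades the butterflies of a $K_{2,s}$ and a
$K_{2,t}$, with $s>t$, for those gained when $K_{2,m}$ grows into $K_{2,m+1}$,
where $m=\binom{s}{2}+\binom{t}{2}$. It needs padding that depends on the
parities of $s$ and $t$, two lemmas to bound the butterflies at a left node, a
case analysis of the state that precedes the trade, and a count of the edges
that the trade moves.

Here the \emph{total} number of butterflies is the largest that the right
degrees allow. A butterfly lost by one pair of right nodes cannot be made up by
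another pair, so there is no trade to analyze. The bound also improves.
Reference~\cite{preti} forces a swap of $2(s-1)$ edges in graphs with
$\Theta(s^2)$ edges, whereas Theorem~\ref{thm:main} forces a swap of
$\frac{2}{3}(|E|-1)$ edges. For our ensembles this value is exact, as we note
after the proof.

Like the original theorem, the result is a worst-case statement about the size
of moves that stay in the ensemble. It does not exclude samplers that leave the
ensemble temporarily, or that use structured moves of unbounded size. For
instance, our $\Gb$ and $\Ge$ differ by a single Curveball
trade~\cite{strona} between $x_2$ and $x_3$.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Gb$ and $\Ge$ from Sect.~\ref{sec:conn}. By properties 1--3, they are
non-isomorphic members of one state space $\mathcal{G}$.

Let $G \in \mathcal{G}$. The nodes of $Y$ have degree $2$ and those of $W$ have
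degree $1$. So in Fact~\ref{fact:count} a pair of right nodes contributes $1$
if both are in $Y$ and have the same neighbors, and $0$ otherwise. Since
$\bfc{G}=\binom{n}{2}$ and $|Y|=n$, every pair in $Y$ contributes. Hence two
left nodes are adjacent to all of $Y$, and the third, call it $x$, has no
neighbor in $Y$.

If $x=x_3$, the left degrees force $\Gamma_G(x_1)=\Gamma_G(x_2)=Y$ and
$\Gamma_G(x_3)=W$, so $G=\Gb$. Otherwise $G$ lacks the $n$ edges of $\Gb$ at
$x$. It also lacks $n$ of the edges of $\Gb$ at $x_3$, because $x_3$ has $n$
neighbors in $Y$ and thus only one in $W$. So every graph of $\mathcal{G}$
other than $\Gb$ lacks at least $2n$ edges of $\Gb$.

A valid sequence from $\Gb$ to a graph isomorphic to $\Ge$ is nonempty, and its
first operation yields a graph of $\mathcal{G}$ other than $\Gb$. That
operation therefore deletes at least $2n$ edges.
\end{proof}

\emph{Exactness of the bound (not needed for the theorem).} The $2n$-BSO that
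replaces $(x_2,y_i)$ and $(x_3,w_i)$ by $(x_2,w_i)$ and $(x_3,y_i)$, for
$i=1,\dotsc,n$, turns $\Gb$ into $\Ge$. By the proof above, a graph
$G \ne \Gb$ of $\mathcal{G}$ is determined by $x\in\{x_1,x_2\}$ and by the
neighbor of $x_3$ in $W$. These $2(n+1)$ choices give the images of $\Ge$ under
permutations of $\{x_1,x_2\}$ and of $W$, and such permutations leave $\Gb$
unchanged. Thus $\mathcal{G}$ has $2n+3$ states, and each state other than
$\Gb$ is one $2n$-BSO away from $\Gb$. As BSOs are reversible, $\mathcal{G}$ is
strongly connected by BSOs of size at most $q$ if and only if $q \ge 2n$.

\end{document}
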